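# The Breakdown Radius of Light Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced entropic optimal transport (UEOT) is used largely because it can ignore outliers. We ask whether U-LightOT, the Gaussian mixture solver of Gazdieva et al., keeps this ability, and we determine when it does. The solver moves points along a mixture of affine maps. Let $s^*$ be the largest stretching factor among the maps of the true plan. If $s^*<1$, any vanishing fraction of source outliers is harmless. If $s^*>1$, then $n$ outliers among $N$ points destroy consistency beyond the sharp radius $\sqrt{2\tau\log(N/n)/(s^*-1)}$, where $\tau$ is the unbalancedness parameter. A bounded number of outliers suffices, although the exact UEOT plan is stable. For Gaussian data, where one component is exact, we find the sharp exponential number of components needed to withstand the outliers. Finally, we show that dropping the largest terms of the loss removes the problem. The trimmed solver satisfies a Hellinger oracle inequality under adversarial contamination, with no constraints on weights, means or covariances.

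## 1 Introduction

Balanced optimal transport has to move every data point, including the corrupted ones. Unbalanced transport [3, 4] may discard mass for a finite price, and its cost stays bounded when an outlier moves to infinity [5]. Continuous solvers are expected to inherit this behaviour. U-LightOT [1] is motivated in this way and passes a two-dimensional outlier test [1, Appendix D.2].

Its parametrization gives a reason for doubt. One matrix $S_k$ determines both the slope of an affine branch of the learned transport *on the data* and the growth of the source potential *at infinity*. The loss is exponential in that potential. A distant point can therefore constrain the transport of the clean data even if no mass is moved from it. We determine how strong this effect is.

**Contributions.**

- We prove that source outliers impose an explicit cap on the norms $\|S_k\|$. This gives the exact breakdown radius, and we show that target outliers have no such radius (§4.2).
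- We prove a finite-sample bound for a trimmed solver over the whole, unconstrained parameter space (§4.4).
- For Gaussian data we find the exact exponential number of components that the untrimmed solver needs. In one example with $p\approx\mathcal N(0,I)$ and $q\approx\mathcal N(0,4.1I)$, it rises from $1$ to $42^{(1+o(1))d/2}$ (§5).

**Notations.** We identify absolutely continuous measures with their densities. A plan $\gamma$ has marginals $\gamma_x,\gamma_y$ and mass $\|\gamma\|_1$. We put $H^2(\gamma,\gamma')=\int(\sqrt\gamma-\sqrt{\gamma'})^2$. The closed centred ball of radius $r$ in $\mathbb R^d$ is $B_r$, and $\|S\|$ is the operator norm. A density $q$ is *sub-Gaussian* if $\int e^{\kappa\|y\|^2}q<\infty$ for some $\kappa>0$.

## 2 Background

**UEOT in dual form.** Let $p,q$ be probability densities on $\mathbb R^d$. As in the main experiments of [1], both marginal penalties are $\tau\,\mathrm D_{\mathrm{KL}}$, and $0<\varepsilon\le2\tau$. For potentials $\phi,\psi$ with values in $[-\infty,\infty)$, put
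$$\gamma_{\phi,\psi}(x,y)=\exp\Big\{\tfrac1\varepsilon\big(\phi(x)+\psi(y)-\tfrac12\|x-y\|^2\big)\Big\}.$$
Up to sign and an additive constant, the dual objective is
$$\mathcal L(\phi,\psi)=\tau\int e^{-\phi/\tau}p+\tau\int e^{-\psi/\tau}q+\varepsilon\|\gamma_{\phi,\psi}\|_1.\tag{1}$$
If $\mathcal L$ is finite somewhere, it has a minimizer $(\phi^*,\psi^*)$; see Lemma A.1. The *UEOT plan* $\gamma^*=\gamma_{\phi^*,\psi^*}$ satisfies
$$\gamma^*_x=w_1p,\qquad\gamma^*_y=w_2q,\qquad w_1=e^{-\phi^*/\tau},\quad w_2=e^{-\psi^*/\tau}.\tag{2}$$
With $m=\|\gamma^*\|_1$, the minimum is $\mathcal L^*=(\varepsilon+2\tau)m$.

**The U-LightOT solver [1].** Take Gaussian mixtures with positive weights,
$$v_\theta=\sum_{k=1}^K\underbrace{\alpha_k\mathcal N(r_k,\varepsilon S_k)}_{v_k},\qquad u_\omega=\sum_{l=1}^L\underbrace{\beta_l\mathcal N(\mu_l,\varepsilon\Sigma_l)}_{u_l}.$$
Put $g_k(x)=\varepsilon\log\alpha_k+\langle r_k,x\rangle+\frac12x^\top S_kx$ and
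$$c_\theta(x)=\int e^{\langle x,y\rangle/\varepsilon}v_\theta(y)\,dy=\sum_ke^{g_k(x)/\varepsilon}.$$
The potentials are
$$\phi(x)=\varepsilon\log\frac{u_\omega(x)}{c_\theta(x)}+\frac{\|x\|^2}2,\qquad\psi(y)=\varepsilon\log v_\theta(y)+\frac{\|y\|^2}2.\tag{3}$$
Their plan has first marginal $u_\omega$ and conditionals
$$\gamma_\theta(y|x)=\sum_k\pi_k(x)\,\mathcal N(y\,|\,r_k+S_kx,\varepsilon S_k),\qquad\pi_k=e^{g_k/\varepsilon}/c_\theta.$$
The covariances are either all diagonal, as implemented in [1], or all full. No other constraint is imposed. The number of parameters $D$ is $(K+L)(2d+1)$ or $(K+L)\binom{d+2}2$, respectively.

We write $\mathcal L(\theta,\omega)$ for (1) evaluated at (3). Replacing $p,q$ by the empirical measures of the $N$ observed points on each side gives $\widehat{\mathcal L}$. The *solver* returns any measurable $\Delta_N$-minimizer of $\widehat{\mathcal L}$, where $\Delta_N\to0$ is deterministic. Its plan is $\widehat\gamma$.

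**Contamination setup.** The clean samples $x_i\sim p$ and $y_i\sim q$ are i.i.d. Then $n\ge1$ source points are replaced by outliers in $B_R$. We let $N\to\infty$ with $d,K,L$ fixed, and assume that $\eta=n/N\to0$, that $R\to\infty$, and that the limit
$$\sigma=1+\lim_{N\to\infty}\frac{2\tau\log(1/\eta)}{R^2}\in[1,\infty]\tag{4}$$
exists. *Adversarial* outliers may depend on all the data. By *background noise* we mean that $n\to\infty$ and the outliers are $RU_1,\dots,RU_n$, with $U_j$ i.i.d. uniform on $B_1$.

## 3 Related Work

**Robustness of transport.** Fatras et al. [5] bound the effect of an outlier on the exact unbalanced cost. Fatras [6] points out that outliers lying close to the other measure are still transported. Ours are the distant ones, which the exact problem discards. Breakdown points of balanced transport maps are studied in [7], and Nietert and Goldfeld [8] estimate balanced stochastic maps from corrupted samples. For parametrized unbalanced solvers [1, 9, 10], the evidence of robustness that we know is experimental.

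**Statistical guarantees.** The closest results concern clean samples.

| Work | Problem | Error criterion | Restrictions include | Outliers |
|---|---|---|---|---|
| [1, Prop. 4.2] | UEOT | KL, estimation term $N^{-1/2}$ | compact supports and parameters | no |
| Puchkin et al. [11] | balanced | KL of the target marginal, $\log^2N/N$ if realizable | compact source support and parameters | no |
| Andrade et al. [12] | UEOT, discrete plug-in | test functions | compact spaces | no |
| Theorem 4.4 | UEOT | $H^2$, rate $(n+D\log(KLN))/N$ if $w_1,w_2$ are bounded | $\mathcal L$ finite somewhere | adversarial |

**Borrowed ideas.** Hennig [13] analyses breakdown of maximum likelihood for mixtures, including the use of extra components to absorb outliers. Trimming is a standard remedy for mixtures [14] and for distributionally robust losses [15]. Our use of bounded square-root ratios is in the spirit of $\rho$-estimation [16], which Lecestre [17] applies to mixtures. We also use offset symmetrization [18] and soft covering [19, 20]. To our knowledge, the cap, the breakdown radius and the component exponent have no earlier counterpart.

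## 4 Robustness of the Light Unbalanced Solver

All proofs are in Appendix A. In §4.1–4.3, $p$ and $q$ are sub-Gaussian.

### 4.1 Stability of the Exact Plan

We first check that the UEOT problem itself tolerates source outliers.

**Proposition 4.1 (The exact plan is stable).** *Let $\gamma^*_{\eta,\nu}$ be the UEOT plan between $(1-\eta)p+\eta\nu$ and $q$. Then $\sup_\nu H(\gamma^*_{\eta,\nu},\gamma^*)\to0$ as $\eta\to0$, where $\nu$ ranges over all probability densities.*

### 4.2 The Spectral Cap and the Breakdown Radius

By (3), a branch with $\|S_k\|=s$ makes $-\phi$ grow at least like $(s-1)\|x\|^2/2$ in some direction. Outliers there contribute about $\eta\,e^{(s-1)R^2/2\tau}$ to the loss, which suggests the threshold $s=\sigma$. The solver could try to escape by placing narrow components on the outliers or by letting its parameters degenerate. The next theorem excludes every such escape.

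**Theorem 4.2 (Outliers cap the branches).**

*(a) Let $\sigma<\infty$ and let the outliers be background noise. Almost surely, for all $C,r>0$ and $\sigma'>\sigma$,*
$$\sup_{(\theta,\omega):\ \widehat{\mathcal L}(\theta,\omega)\le C}\ \ \sup_{x\in B_r}\ \sum_{k:\ \|S_k\|>\sigma'}\pi_k(x)\longrightarrow0.$$
*This applies to the solver, whose loss is almost surely bounded whatever the source sample is.*

*(b) Conversely, suppose $\max_k\|S_k\|<\sigma$. For every $\beta>0$, one can add to $u_\omega$ one component of mass $\beta$, independent of $N$, so that $\eta\sup_{B_R}e^{-\phi/\tau}\to0$. If $\max_k\|S_k\|<1$, one may replace $B_R$ by $\mathbb R^d$.*

Part (a) concerns all parameters of bounded loss, so the choice of optimizer is irrelevant. For $K=1$ and $\sigma=1$, it says that the learned mean map is asymptotically non-expansive, whatever $p$ and $q$ are.

Call $(p,q)$ *realizable* if $(\phi^*,\psi^*)$ has the form (3), with $K^*$ and $L^*$ components. In that case put $s^*=\max_k\|S_k^*\|$. We can now state the **main result**.

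**Theorem 4.3 (Exact breakdown radius).** *Let $(p,q)$ be realizable, with $K\ge K^*$ and $L>L^*$.*

*(a) If $s^*<\sigma$, then $\mathbb EH^2(\widehat\gamma,\gamma^*)\to0$ for all adversarial outliers in $B_R$. If $s^*<1$, the outliers may lie anywhere.*

*(b) If $s^*>\sigma$, then $\liminf_NH(\widehat\gamma,\gamma^*)>0$ almost surely under background noise. The same holds for a deterministic placement of the outliers as soon as $n\ge J$, where $J=L+1$ for diagonal covariances and $J=Ld+1$ for full ones.*

*(c) Suppose instead that $o(N)$ target points are replaced by arbitrary outliers, and that $K>K^*$. Then $\mathbb EH^2(\widehat\gamma,\gamma^*)\to0$ for every value of $s^*$.*

Thus, for $s^*>1$, the critical radius is
$$\boxed{R_*=\sqrt{\frac{2\tau\log(N/n)}{s^*-1}}}$$
For every $\delta>0$, outliers within $(1-\delta)R_*$ are harmless, while $n\ge J$ outliers within $(1+\delta)R_*$ can destroy consistency. With ten diagonal components, as in the image experiments of [1], eleven outliers are enough, however large the sample.

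### 4.3 Connection to the Balanced Solver and Other Divergences

In the balanced solver LightSB [2], a source point $z$ contributes $N^{-1}\log c_\theta(z)$. On a compact parameter set, the outliers contribute $O(\eta R^2)$ in total, which vanishes for $R\ll\eta^{-1/2}$. In this sense the KL relaxation makes the objective *more* sensitive: the cap already acts at $R\asymp\sqrt{\log(1/\eta)}$.

Another divergence can delay the cap but cannot remove it. If the generator $f\ge0$ has $f(1)=0$ and $f(0)<\infty$, its conjugate satisfies $\overline f(t)+f(0)\ge t_+$. Using this in the two Markov inequalities of Appendix A.2 proves the limit in Theorem 4.2(a), for every $\sigma'>1$, whenever $\eta R^2\to\infty$.

### 4.4 Trimming and Generalization Bounds

Let $\widehat{\mathcal L}_{n'}$ be the empirical objective with the $n'$ largest terms deleted from each of its two sums, still normalized by $N$. Evaluating it takes one extra sort per sum, and $\widehat{\mathcal L}_0=\widehat{\mathcal L}$. The error is governed by how much transported mass a small part of the data can carry:
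$$\Omega(\delta)=\sup_{p(A)\le\delta}\gamma_x^*(A)+\sup_{q(A)\le\delta}\gamma_y^*(A).$$
By (2), $\Omega(\delta)\to0$ as $\delta\to0$. If $w_1,w_2\le W$, then $\Omega(\delta)\le2W\delta$.

**Theorem 4.4 (Oracle inequality under contamination).** *Let $p,q$ be any densities for which $\mathcal L$ is finite somewhere. Let an adversary replace up to $n\ge0$ points of each sample by arbitrary points. For every $0\le n'<N$, every estimator $(\widehat\theta,\widehat\omega)$ with plan $\widehat\gamma$ satisfies*
$$\varepsilon\,\mathbb EH^2(\widehat\gamma,\gamma^*)\le\mathbb E\widehat{\mathcal L}_{n'}(\widehat\theta,\widehat\omega)-\mathcal L^*+128\,\tau\,\Omega\Big(\frac{n+n'+D\log(2KLN)}N\Big).$$
*If $n'\ge n$ and the estimator is a $\Delta$-minimizer of $\widehat{\mathcal L}_{n'}$, then $\mathbb E\widehat{\mathcal L}_{n'}(\widehat\theta,\widehat\omega)\le\inf_{\theta,\omega}\mathcal L(\theta,\omega)+\Delta$.*

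The bound does not depend on where the outliers are, and it needs no condition on $s^*$. The case $n=n'=0$ covers the original solver without the parameter bounds of [1]. The contamination term has a two-point lower bound at every instance, which matches it up to a factor $O(\tau/\varepsilon)$ when $n'=n$.

**Proposition 4.5 (Lower bound for the contamination term).** *For every $(p,q)$ as in Theorem 4.4 and $1\le n<N$, there is a second pair $(p',q')$ such that every estimator has squared Hellinger risk at least $\Omega(n/N)/12$ on one of the two pairs, under at most $n$ replacements.*

## 5 Example with Two Gaussians

Can one avoid trimming by using more components? We compute how many are needed. Fix $a>s>1$, and let $p,q$ be centred isotropic Gaussians with inverse variances
$$\frac{a-s}\varepsilon+\frac{a-1}\tau\qquad\text{and}\qquad\frac{1/s-1/a}\varepsilon-\frac{1-1/s}\tau,$$
where $\tau$ is large enough for the second to be positive. The potentials
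$$\phi^*=b_1-\tfrac{a-1}2\|x\|^2,\qquad\psi^*=b_2+\tfrac{1-1/s}2\|y\|^2$$
satisfy (2) up to constant factors. Matching these factors is a nonsingular linear system for $b_1,b_2$. By Lemma A.1, the pair is realizable with $K^*=L^*=1$, $s^*=s$ and
$$\gamma^*\propto e^{-V},\qquad V(x,y)=\frac1\varepsilon\Big(\frac a2\|x\|^2-\langle x,y\rangle+\frac1{2s}\|y\|^2\Big).$$
We measure the error of the learned translation by
$$\mathrm{Err}=\frac1m\int\mathrm{TV}\big(\widehat\gamma(\cdot|x),\gamma^*(\cdot|x)\big)\,\gamma_x^*(x)\,dx\in[0,1].$$

**Theorem 5.1 (Number of components needed for robustness).** *Fix $\varepsilon$, $a>s>\sigma\ge1$ and $\delta\in(0,1)$, and put*
$$\Gamma=\frac{a/\sigma-1}{a/s-1}>1.$$

*(a) If $K\le\Gamma^{(1-\delta)d/2}$, then for any $L$ and any admissible $\tau$, background noise gives $\lim_{d\to\infty}\liminf_{N\to\infty}\mathbb E\,\mathrm{Err}=1$.*

*(b) There is $\tau_0$, independent of $d$, with the following property. If $\tau\ge\tau_0$ and $K,L\ge\Gamma^{(1+\delta)d/2}$, then $\lim_{d\to\infty}\limsup_{N\to\infty}\mathbb E\,\mathrm{Err}=0$ for all adversarial outliers in $B_R$.*

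For instance, take $\varepsilon=0.05$ and $\tau=250$, which are values used in [1], together with $s=2$ and $a=2.05$. The variances of $p$ and $q$ are about $1.00$ and $4.13$. For distant noise ($\sigma=1$) we get $\Gamma=42$. With at most $42^{(1-\delta)d/2}$ components, the learned conditionals become singular to the true ones. The trimmed solver is consistent with $K=L=1$.

## 6 Discussion

**Potential impact.** The robustness of a transport problem need not pass to a parametrization of its dual, even one that contains the exact solution. For U-LightOT, the deciding quantity is $\max_k\|S_k^*\|$. A test whose source and target modes have equal covariances, as in [1, Appendix D.2], calls for no expansion and so does not probe it. The results suggest two remedies. If only one sample is contaminated, use it as the target. Otherwise, trim the loss. Limitations are listed in Appendix B.

## References

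[1] M. Gazdieva, A. Asadulaev, E. Burnaev, A. Korotin. Light unbalanced optimal transport. NeurIPS, 2024. arXiv:2303.07988.

[2] A. Korotin, N. Gushchin, E. Burnaev. Light Schrödinger bridge. ICLR, 2024.

[3] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent. Math., 2018.

[4] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. Math. Comp., 2018.

[5] K. Fatras, T. Séjourné, N. Courty, R. Flamary. Unbalanced minibatch optimal transport; applications to domain adaptation. ICML, 2021.

[6] K. Fatras. On making optimal transport robust to all outliers. arXiv:2206.11988.

[7] A. González-Sanz, M. Avella Medina. Breakdown properties of optimal transport maps: general transportation costs. arXiv:2603.16005.

[8] S. Nietert, Z. Goldfeld. Estimation of stochastic optimal transport maps. arXiv:2512.09499.

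[9] J. Choi, J. Choi, M. Kang. Generative modeling through the semi-dual formulation of unbalanced optimal transport. NeurIPS, 2023.

[10] J. Yoon, K. Choi, J. Choi. Conditional unbalanced optimal transport maps: an outlier-robust framework for conditional generative modeling. arXiv:2603.06972.

[11] N. Puchkin, D. Suchkov, A. Naumov, D. Belomestny. On accuracy of density estimation in generative models based on stochastic optimal control. arXiv:2506.03043.

[12] F. Andrade, G. Peyré, C. Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987.

[13] C. Hennig. Breakdown points for maximum likelihood estimators of location-scale mixtures. Ann. Statist., 2004.

[14] N. Neykov, P. Filzmoser, R. Dimova, P. Neytchev. Robust fitting of mixtures using the trimmed likelihood estimator. Comput. Statist. Data Anal., 2007.

[15] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. DORO: distributional and outlier robust optimization. ICML, 2021.

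[16] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: $\rho$-estimation. Invent. Math., 2017.

[17] A. Lecestre. Robust estimation in finite mixture models. ESAIM Probab. Stat., 2023.

[18] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[19] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inform. Theory, 1975.

[20] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inform. Theory, 1993.

[21] J. Komlós. A generalization of a problem of Steinhaus. Acta Math. Acad. Sci. Hungar., 1967.

[22] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. Ann. Math. Statist., 1962.

## A Proofs

We drop the subscripts $\theta,\omega$. A mixture with fewer components is represented by splitting one of them.

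### A.1 Proof of Proposition 4.1

**Lemma A.1.** *If $\mathcal L$ is finite somewhere, it has a minimizer, which satisfies (2). Conversely, let $(\phi^*,\psi^*)$ satisfy (2) with $m<\infty$. For any potentials $\phi,\psi$ with plan $\gamma$, put*
$$\rho_1=\min\{4,e^{(\phi^*-\phi)/2\tau}\},\qquad\rho_2=\min\{4,e^{(\psi^*-\psi)/2\tau}\}$$
*on $\{p>0\}$ and $\{q>0\}$, respectively. Then*
$$\varepsilon H^2(\gamma,\gamma^*)\le\varepsilon(\|\gamma\|_1-m)+2\tau\int(\rho_1-1)\gamma^*_x+2\tau\int(\rho_2-1)\gamma^*_y,\tag{5}$$
*and $(\phi^*,\psi^*)$ minimizes $\mathcal L$.*

*Proof.* We may take $\phi=-\infty$ where $p=0$ and $\psi=-\infty$ where $q=0$. The functional is convex in $(e^{-\phi/\tau},e^{-\psi/\tau})$, and in these variables a minimizing sequence is bounded in $L^1(p)\times L^1(q)$. By Komlós' theorem [21], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. to an integrable limit. By Fatou's lemma this limit is a minimizer. It is positive a.e. because the mass term is finite. Differentiating along $\phi^*+t\mathbf 1_A$ and $\psi^*+t\mathbf 1_A$ gives (2).

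For the converse, put $\rho_0=\sqrt{\gamma/\gamma^*}$ on $\{\gamma^*>0\}$. We claim that
$$\varepsilon\rho_0+\tau\rho_1+\tau\rho_2\ge\varepsilon+2\tau.$$
If neither truncation is active, then $\rho_0^\varepsilon\rho_1^\tau\rho_2^\tau=1$ and this is the AM–GM inequality. Otherwise the left side is at least $4\tau\ge\varepsilon+2\tau$. Since $H^2(\gamma,\gamma^*)=\|\gamma\|_1-m-2\int(\rho_0-1)\gamma^*$, integration gives (5).

Finally, $2(\rho_i-1)\le\rho_i^2-1$, $w_1\rho_1^2\le e^{-\phi/\tau}$ and $w_2\rho_2^2\le e^{-\psi/\tau}$. So the right side of (5) is at most $\mathcal L(\phi,\psi)-\mathcal L(\phi^*,\psi^*)$. ∎

*Proof of Proposition 4.1.* Let $\mathcal L_\eta$ be (1) with source $(1-\eta)p+\eta\nu$. Its source integral is at least $(1-\eta)\int\rho_1^2\gamma_x^*\ge\int\rho_1^2\gamma_x^*-16\eta m$. Hence (5) gives
$$\varepsilon H^2(\gamma^*_{\eta,\nu},\gamma^*)\le\min\mathcal L_\eta-\mathcal L^*+16\tau\eta m.$$
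Put $\lambda=\tau/(\tau+\varepsilon)$. By Hölder's inequality and sub-Gaussianity, $I_q=\int q^\lambda<\infty$. For $t,T>0$, choose
$$e^{\phi/\varepsilon}=e^{\phi^*/\varepsilon}+t,\qquad e^{\psi/\varepsilon}=\min\{e^{\psi^*/\varepsilon},Tq^\lambda\}.$$
Using $1-\lambda\varepsilon/\tau=\lambda$, we get
$$\mathcal L_\eta(\phi,\psi)\le\mathcal L^*+\tau\eta\,t^{-\varepsilon/\tau}+\tau T^{-\varepsilon/\tau}I_q+\varepsilon tT(2\pi\varepsilon)^{d/2}I_q.$$
This bound is finite, so the plan exists, and it does not depend on $\nu$. Let $\eta\to0$, then $t\to0$, then $T\to\infty$. ∎

### A.2 Proof of Theorem 4.2

We use Ranga Rao's theorem [22]: the empirical measure of an i.i.d. sample from a density on $\mathbb R^d$ converges almost surely, uniformly over convex Borel sets. Work on the event where this holds for $(y_j)$ and $(U_j)$. In Steps 1–3 we assume $\widehat{\mathcal L}(\theta,\omega)\le C$, and all estimates are uniform over such parameters.

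*Step 1: the target sample bounds $c$ from below.* Fix $r_0$ with $q(B_{r_0})>3/4$. By Markov's inequality, at least three quarters of the $y_j$ satisfy $e^{-\psi(y_j)/\tau}\le4C/\tau$. So for large $N$, at least half of them lie in $B_{r_0}$ and satisfy $v(y_j)\ge t_0$, for a constant $t_0>0$.

For some $k$, the convex set $E=\{y\in B_{r_0}:v_k(y)\ge t_0/K\}$ then contains at least $N/(2K)$ sample points. Hence $q(E)\ge1/(4K)$ for large $N$. By absolute continuity, the volume of $E$ is at least a constant $t_1>0$. Therefore
$$c(x)\ge t_0t_1K^{-1}e^{-rr_0/\varepsilon}\qquad(x\in B_r).\tag{6}$$
This step does not use the source sample.

*Step 2: the outliers bound $c$ from above.* Fix $\delta\in(0,1)$ with $\sigma'(1-\delta)^2>\sigma$. Let $3\delta'$ be the fraction of the volume of $B_1$ lying beyond a hyperplane at distance $1-\delta$ from the origin.

Since $\|u\|_1\le C/\varepsilon$, the set $\{u>1\}$ is covered by the $L$ convex sets $\{u_l>1/L\}$, of total volume at most $LC/\varepsilon$. As $R\to\infty$, it eventually contains at most $\delta'n$ outliers. By Markov's inequality, at most $\delta'n$ outliers satisfy $e^{-\phi/\tau}>C/(\tau\delta'\eta)$. By (3) and (4), every other outlier $z$ satisfies
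$$\varepsilon\log c(z)\le\frac{R^2}2+\tau\log\frac C{\tau\delta'\eta}=:T_N=(\sigma+o(1))\frac{R^2}2.\tag{7}$$
The set $\{z\in B_R:\varepsilon\log c(z)\le T_N\}$ is closed and convex, and it holds a fraction at least $1-2\delta'$ of the outliers. For large $N$ it thus fills more than $1-3\delta'$ of the volume of $B_R$. By the separating hyperplane theorem, it contains $B_{(1-\delta)R}$.

*Step 3: large branches vanish.* Let $\|S_k\|>\sigma'$, with top unit eigenvector $e$. For $x\in B_r$ and $t=(1-\delta)R-r$,
$$g_k(x)=\frac{g_k(x+te)+g_k(x-te)}2-\frac{t^2\|S_k\|}2\le T_N-\frac{\sigma't^2}2\longrightarrow-\infty.$$
With (6), this shows that $\pi_k(x)\to0$ uniformly.

*Step 4: the solver has bounded loss.* Take $v=\mathcal N(0,\varepsilon(1-\kappa)I)$ and $u=\mathcal N(0,\varepsilon\kappa^{-1}I)$. Then $\phi$ is constant and $-\psi(y)=\frac\kappa{2(1-\kappa)}\|y\|^2+\text{const}$. For small $\kappa$ we have $e^{-\psi/\tau}\in L^1(q)$, so the strong law bounds $\widehat{\mathcal L}$ at this parameter. This proves (a).

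*Step 5: the converse.* Choose $s'$ and $T$ with $\max_k\|S_k\|+1/T<s'<\sigma$, taking $s'<1$ if $\max_k\|S_k\|<1$. Add $\beta\mathcal N(0,\varepsilon TI)$ to $u$. Then
$$-\phi(x)\le\text{const}+\tfrac12(s'-1)\|x\|^2\qquad(x\in\mathbb R^d).$$
If $s'\le1$, then $e^{-\phi/\tau}$ is bounded on $\mathbb R^d$. Otherwise $\eta\,e^{(s'-1)R^2/2\tau}\to0$ by (4). ∎

### A.3 Proofs of Theorem 4.4 and Proposition 4.5

We treat the source sum. The target sum is handled in the same way, with $c/u$ replaced by $1/v$. Let $P$ and $P_N$ denote averaging over $p$ and over the *clean* sample. Put
$$\Lambda=D\log(2KLN)\ge1,\qquad\delta=(n+n'+\Lambda)/N,\qquad h=\rho_1-1\in[-1,3].$$

*Step 1: a covering bound without parameter constraints.* Put $b=\varepsilon/(2\tau)\le1$. By (3), $\rho_1=4e^{b\min(T,0)}$, where $T=\log(c/u)+t_0$ and the function $t_0$ does not depend on the parameters. With $z_{kl}=g_k/\varepsilon-\log u_l+t_0$, we have
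$$T=\log\sum_ke^{z_k},\qquad z_k=-\log\sum_le^{-z_{kl}}.$$
View these as functions of free variables $(z_{kl})\in\mathbb R^{KL}$. Since $z_k\le\min(T,z_{kl})$,
$$0\le\frac{\partial T}{\partial z_{kl}}=e^{z_k-T}e^{z_k-z_{kl}}\le e^{-|T-z_{kl}|}.$$
Hence, almost everywhere on each coordinate line,
$$0\le\frac{\partial\rho_1}{\partial z_{kl}}\le4be^{-b|T|}e^{-|T-z_{kl}|}\le4be^{-b|z_{kl}|}.$$
The last function has integral $8$. Cut $\mathbb R$ into $2KLN$ intervals carrying equal shares of this integral. If two parameter values put each $z_{kl}(x_i)$ in the same interval, their functions $h$ differ by at most $4/N$ on the sample.

Each $z_{kl}(x_i)$ is affine in the $D$ coefficients of the quadratics $g_k$ and $\log u_l$. The intervals are determined by fewer than $2(KLN)^2$ affine inequalities, and $M$ such inequalities on $\mathbb R^D$ have at most $(M+1)^D$ truth patterns. So the class of functions $h$ has a $4/N$-net on the sample of size at most $e^{2\Lambda}$.

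*Step 2: offset symmetrization.* Fix $W>0$. Put $\bar w=\min(w_1,W)$, $F_h=\bar w(2h+h^2/2)$ and
$$\begin{aligned}Z&=\sup_h\big\{2(P-P_N)(\bar wh)-P_N(\bar wh^2)\big\}\\&=\sup_h\big\{(P-P_N)F_h-\tfrac12(P+P_N)(\bar wh^2)\big\}.\end{aligned}$$
A ghost sample and independent random signs $\epsilon_i$ give
$$\mathbb EZ\le\frac2N\,\mathbb E\sup_hY_h,\qquad Y_h=\sum_i\Big(\epsilon_iF_h(x_i)-\tfrac12\bar w(x_i)h(x_i)^2\Big).$$
Since $F_h^2\le16W\bar wh^2$, we have $\mathbb E_\epsilon\,e^{Y_h/(16W)}\le1$. So the expected maximum over the net is at most $32W\Lambda$. Each summand is $8W$-Lipschitz in $h(x_i)$, so passing to the net costs at most $32W$. Therefore $\mathbb EZ\le128W\Lambda/N$.

*Step 3: conclusion.* Let $\widehat A$ be the trimmed source average of $e^{-\phi/\tau}$. It retains all but at most $n+n'$ clean points. At clean points, $e^{-\phi/\tau}\ge\bar w(1+h)^2$, and $\bar w(1+h)^2\le16W$. So, simultaneously for all parameters,
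$$\begin{aligned}\widehat A&\ge P_N\big(\bar w(1+h)^2\big)-16W\tfrac{n+n'}N\\&\ge P_N\bar w+2\int h\,\gamma_x^*-6P(w_1-W)_+-Z-16W\tfrac{n+n'}N.\end{aligned}$$
Since $\mathbb EP_N\bar w=m-P(w_1-W)_+$, the estimator satisfies
$$\mathbb E\widehat A\ge m+2\,\mathbb E\int h\,\gamma_x^*-128\big[W\delta+P(w_1-W)_+\big].$$
If $\delta<1$, let $W$ be an upper $\delta$-quantile of $w_1$ under $p$. As $p$ has no atoms, the bracket equals $\gamma_x^*(A)$ for a set $A$ with $p(A)=\delta$ and $\{w_1>W\}\subseteq A\subseteq\{w_1\ge W\}$. If $\delta\ge1$, let $W\to0$. Adding the target bound and applying (5) proves the inequality.

If $n'\ge n$, deleting the outliers is one of the trimming options. Then $\widehat{\mathcal L}_{n'}$ is at most the clean empirical objective, whose expectation is $\mathcal L$. This proves the last claim. ∎

*Proof of Proposition 4.5.* Suppose the source term of $\Omega(n/N)$ is the larger one; the other case is symmetric. It is attained by a set $A$ with $p(A)=n/N$. Put $p'=p(\cdot\,|A^c)$ and $q'=q$. The plan $\gamma'$ of this pair exists by Lemma A.1 and vanishes on $A\times\mathbb R^d$. Hence $H^2(\gamma^*,\gamma')\ge\Omega(n/N)/2$.

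A $\mathrm{Bin}(N,n/N)$ variable has median $n$. So with probability at least $1/2$, a sample from $p$ has at most $n$ points in $A$. On this event the adversary redraws those points from $p'$, and conditionally the data are a clean sample from $(p',q)$. If both risks are at most $\varrho$, the triangle inequality gives $H^2(\gamma^*,\gamma')\le2(2\varrho)+2\varrho=6\varrho$. ∎

### A.4 Proof of Theorem 4.3

*Part (a).* Let $(\theta,\omega)$ have $\max_k\|S_k\|<\sigma$ and at most $L-1$ components in $u$. Add the component from Theorem 4.2(b). This increases $\phi$, so it increases $\mathcal L$ by at most $\varepsilon\beta$. The outliers contribute $o(1)$ to the empirical loss of the new parameter. The solver therefore has expected loss at most $\mathcal L(\theta,\omega)+\varepsilon\beta+o(1)$. Applying Theorem 4.4 with $n'=0$ and letting $\beta\to0$ gives
$$\limsup_N\ \varepsilon\,\mathbb EH^2(\widehat\gamma,\gamma^*)\le\mathcal L(\theta,\omega)-\mathcal L^*.\tag{8}$$
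Now take the true parameter.

*Part (b).* Fix an outcome for which the solver's loss is bounded and (6) holds. Suppose $H(\widehat\gamma,\gamma^*)\to0$ along a subsequence. We pass to further subsequences freely.

*Step 1: some branch converges to the most expanding true branch.* The plans and their first marginals converge in $L^1$, so we may assume that they converge a.e. Then $\widehat v(y)/\widehat c(x)\to v^*(y)/c^*(x)$ a.e. Fixing a suitable $y$ gives numbers $\lambda_N>0$ with $\lambda_N\widehat c\to c^*$ a.e. These functions are convex, so the convergence is locally uniform. By (6), $\lambda_N$ is bounded above.

The convex quadratics $\widetilde g_k=\widehat g_k+\varepsilon\log\lambda_N$ are locally uniformly bounded above. There are two cases for each $k$.

- If $\widetilde g_k(0)\to-\infty$, then $\widetilde g_k(x)\le\frac12\widetilde g_k(0)+\frac12\widetilde g_k(2x)\to-\infty$ for every $x$.
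- If $\widetilde g_k(0)$ stays bounded, then $\widetilde g_k(x)\ge2\widetilde g_k(0)-\widetilde g_k(-x)$ shows that $\widetilde g_k$ is locally bounded. Its coefficients then converge along a subsequence.

So $c^*$ is the sum of the limits of $e^{\widetilde g_k/\varepsilon}$ over the indices of the second kind. Exponentials of polynomials with nonconstant pairwise differences are linearly independent: restrict to a generic line and compare growth. Since all weights are positive, every $S_j^*$ is the Hessian of one of the limiting quadratics. Hence, for some $k$, the coefficients of $\widetilde g_k$ converge and $\widehat S_k\to S_j^*$ with $\|S_j^*\|=s^*$.

In particular, $\widehat\pi_k(0)$ has a positive limit. Under background noise this contradicts Theorem 4.2(a).

*Step 2: $J$ sites suffice.* Let $e$ be a top unit eigenvector of $S_j^*$. Fix $o_1,\dots,o_J\in B_1$ that differ pairwise in every coordinate and are in general position. Put at least $\lfloor n/J\rfloor\ge n/(2J)$ outliers at each site $z_i=(R-1)e+o_i$.

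We claim that $\min_iu(z_i)\le C_1\|u\|_1$, with $C_1$ independent of $R$ and $\omega$. Suppose $u\ge t$ at all sites.

- With full covariances, some component is at least $t/L$ at $d+1$ sites. By log-concavity it is at least $t/L$ on their simplex, whose volume does not depend on $R$.
- With diagonal covariances, some component is at least $t/L$ at two sites $z,z'$. A positive log-concave $f$ on $\mathbb R$ satisfies $\int f\ge|t'-t''|\sqrt{f(t')f(t'')}$ for all $t',t''$. Applying this to each coordinate factor shows that the component has mass at least $(t/L)\prod_{j=1}^d|z^{(j)}-z'^{(j)}|$.

This proves the claim. Bounded loss now gives a site $z$ with $\widehat u(z)=O(1)$ and $-\widehat\phi(z)\le\tau\log(1/\eta)+O(1)$. As in (7), $\varepsilon\log\widehat c(z)\le(\sigma+o(1))R^2/2$. But Step 1 gives
$$\varepsilon\log\widehat c(z)\ge\widetilde g_k(z)-\varepsilon\log\lambda_N\ge(s^*-o(1))R^2/2.$$
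This contradicts $s^*>\sigma$.

*Part (c).* Put $u=u^*+\beta\mathcal N(0,\varepsilon TI)$, with $T$ so large that $\int u^{-\varepsilon/\tau}p<\infty$. Put $v=v^*+t\mathcal N(0,\varepsilon I)$. Then $\psi\ge\psi^*$ and $\psi$ is bounded below, so for fixed $t$ the target outliers contribute $o(1)$. Moreover, $c=c^*+te^{\|x\|^2/2\varepsilon}$, so
$$e^{-\phi/\tau}\le\big(e^{-\phi^*/\varepsilon}+t/u\big)^{\varepsilon/\tau}.$$
By dominated convergence, $\limsup_{t\to0}\mathcal L\le\mathcal L^*+\varepsilon\beta$. Apply Theorem 4.4 with $n'=0$, and let $N\to\infty$, then $t\to0$, then $\beta\to0$. ∎

### A.5 Proof of Theorem 5.1

Write $\bar\gamma=\gamma^*/m$, which does not depend on $\tau$, and put $\Gamma(t)=(a/t-1)/(a/s-1)$.

*Part (a).* Choose $\sigma'\in(\sigma,s)$ with $\Gamma(\sigma')>\Gamma^{1-\delta}$. For the solver's parameters, define two laws of a triple $(k,x,y)$:
$$P=\bar\gamma(x,y)\frac{v_k(y)}{v(y)},\qquad Q=\bar\gamma_x(x)\,\gamma_\theta(y|x)\frac{v_k(y)}{v(y)}.$$
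Then $\mathrm{TV}(P,Q)=\mathrm{Err}$, and $Q=\bar\gamma_x(x)\pi_k(x)\mathcal N(y|r_k+S_kx,\varepsilon S_k)$. Let $E_0=\{\|S_k\|\le\sigma'\}$. By Theorem 4.2(a), $Q(E_0)\to1$ almost surely as $N\to\infty$. We construct a subevent that is likely under $Q$ and unlikely under $P$.

*Step 1: coordinates for each branch.* On $E_0$, let $(\bar x_k,\bar y_k)$ solve $a\bar x_k=\bar y_k=r_k+S_k\bar x_k$, and put
$$\xi=\sqrt{a/\varepsilon}\,(x-\bar x_k),\qquad\zeta=(\varepsilon S_k)^{-1/2}(y-\bar y_k),\qquad A=(S_k/a)^{1/2}.$$
Under $P$, given $(k,y)$, we have $x\sim\mathcal N(y/a,\varepsilon I/a)$, so $\xi-A\zeta$ is standard normal. Under $Q$, given $(k,x)$, the vector $\zeta-A\xi$ is standard normal. Define $V_k(x,y)$ by
$$2V_k=\langle\xi,\xi-A\zeta\rangle+\langle\zeta,\zeta-A\xi\rangle\ge\big(1-\sqrt{s/a}\big)\big(\|\xi\|^2+\|\zeta\|^2\big).\tag{9}$$
Gaussian integration gives
$$\frac{\int e^{-V_k}\,dx\,dy}{\int e^{-V}\,dx\,dy}=\Big(\frac{(a/s-1)^d}{\det(aS_k^{-1}-I)}\Big)^{1/2}\le\Gamma(\sigma')^{-d/2}.\tag{10}$$

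*Step 2: a separating event.* Consider the following subevents of $E_0$:
$$\begin{aligned}E_1&:\ \langle\xi,\xi-A\zeta\rangle\le d+d^{3/4}+d^{1/4}\|\zeta\|,\\E_2&:\ \langle\zeta,\zeta-A\xi\rangle\le d+d^{3/4}+d^{1/4}\|\xi\|,\\E_3&:\ V\ge d-d^{3/4}.\end{aligned}$$
With $G=\xi-A\zeta$, the left side in $E_1$ is $\|G\|^2+\langle G,A\zeta\rangle$. Chebyshev's inequality therefore gives $P(E_0\setminus E_1)\le3/\sqrt d$. Likewise $Q(E_0\setminus E_2)\le3/\sqrt d$. Under $P$ we have $2V\sim\chi^2_{2d}$, so $P(E_0\setminus E_3)\le1/\sqrt d$.

On $E_1\cap E_2$, (9) yields first $\|\xi\|+\|\zeta\|=O(\sqrt d)$ and then $V_k\le d+O(d^{3/4})$. So on $E_1\cap E_2\cap E_3$ we have $e^{-V}\le e^{Cd^{3/4}}e^{-V_k}$, with $C$ depending only on $s/a$. Summing (10) over $k$ gives
$$P(E_2)\le4/\sqrt d+Ke^{Cd^{3/4}}\Gamma(\sigma')^{-d/2}.$$
Since $\mathrm{Err}\ge Q(E_2)-P(E_2)$, almost surely
$$\liminf_N\mathrm{Err}\ge1-7/\sqrt d-Ke^{Cd^{3/4}}\Gamma(\sigma')^{-d/2}.$$
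The right side tends to $1$ as $d\to\infty$. Fatou's lemma gives the claim.

*Part (b).* Choose $\sigma_0\in(0,\sigma)$ and $\Gamma_1$ with $\Gamma(\sigma_0)<\Gamma_1<\Gamma^{1+\delta/2}$. Put $K_0=\lceil\Gamma^{(1+\delta/2)d/2}\rceil$. For large $d$ we have $K_0\le K$ and $K_0<L$.

*Step 1: soft covering.* Define
$$h_r(y)=\frac{\mathcal N(y|r,\varepsilon\sigma_0I)}{Z_r\,\mathcal N(y|0,\varepsilon sI)},$$
with $Z_r$ chosen so that $\int h_r\bar\gamma=1$. Put $\nu(dr)=Z_r\,\mathcal N(r|0,\varepsilon(s-\sigma_0)I)\,dr$. Gaussian convolution gives $\int h_r(y)\,\nu(dr)=1$ for all $y$. In particular, $\nu$ is a Gaussian probability measure.

Under the joint law $\nu(dr)h_r(y)\bar\gamma(x,y)$, the variable $\log h_r(y)$ is a sum of $d$ i.i.d. quadratic polynomials in Gaussian variables. Its mean is the difference between the entropies of $\bar\gamma$ and $h_r\bar\gamma$, which equals $\frac d2\log\Gamma(\sigma_0)$. By Chernoff's bound, the event $h_r(y)>\Gamma_1^{d/2}$ has exponentially small probability under this law.

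Draw $r_1,\dots,r_{K_0}$ independently from $\nu$ and put $h=K_0^{-1}\sum_kh_{r_k}$. Split each summand according to whether it exceeds $\Gamma_1^{d/2}$. The upper parts contribute at most twice the above probability to $\mathbb E\int|h-1|\bar\gamma$. For each $y$, a lower part has variance at most $\Gamma_1^{d/2}$, so the lower parts contribute at most $(\Gamma_1^{d/2}/K_0)^{1/2}$. Hence, for some $\kappa>0$ independent of $d$ and $\tau$,
$$\mathbb E\int|h-1|\,\bar\gamma\le3e^{-\kappa d}.\tag{11}$$

*Step 2: from $L^1$ to the objective.* By convexity and factorization over coordinates,
$$\mathbb E\int h^{-2b}\bar\gamma\le\mathbb E\int h_{r_1}^{-2b}\bar\gamma=M(b)^d.$$
Here $M(b)$ is an exponential moment of a fixed quadratic polynomial in Gaussian variables, so $M(b)\to1$ as $b\to0$. Fix $b\in(0,1]$ with $M(b)\le e^{\kappa/2}$, and take an admissible $\tau_0\ge\varepsilon/b$.

The potentials $(\phi^*,\psi^*+\varepsilon\log h)$ have plan $h\gamma^*$, of mass $m$. They are of the form (3), with $K_0$ isotropic components in each mixture and $S_k=\sigma_0I$. The map $t\mapsto(h^{-t}-1)/t$ is nondecreasing, and $h^{-b}-1\le h^{-b}(1-h)_+$. So for $\tau\ge\tau_0$,
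$$\frac{\mathcal L-\mathcal L^*}{\varepsilon m}=\frac\tau\varepsilon\int(h^{-\varepsilon/\tau}-1)\bar\gamma\le\frac1b\int h^{-b}(1-h)_+\,\bar\gamma.$$
By Cauchy–Schwarz and (11), the expectation of the right side is at most $\sqrt3\,b^{-1}e^{-\kappa d/4}$. Fix a realization that meets this bound. Then (8) gives
$$\limsup_N\ \mathbb EH^2(\widehat\gamma,\gamma^*)/m\le\sqrt3\,b^{-1}e^{-\kappa d/4}.$$
Finally, $\mathrm{Err}\le\|\widehat\gamma-\gamma^*\|_1/m\le H(H+2\sqrt m)/m$ with $H=H(\widehat\gamma,\gamma^*)$, which proves the claim. ∎

## B Limitations

Theorems 4.2, 4.3 and 5.1 take $N\to\infty$ at fixed dimension, and they do not decide the critical case $s^*=\sigma$. The positive results concern near-minimizers of a nonconvex objective; we do not prove that gradient descent finds them. Theorem 4.4 controls Hellinger distance, which is weaker than the KL divergence used in [1], and it leaves a gap of order $\tau/\varepsilon$ to Proposition 4.5. We report no numerical experiments.
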